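# A Short Convergence Proof for the Strictly Feasible Sequential Convex Programming Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The strictly feasible sequential convex programming method (SCPF) approximates a nonlinear program by the method of moving asymptotes, keeps certain convex constraints exactly, and performs a line search on an augmented Lagrangian. Lehmann proved that its iterates accumulate at a Karush-Kuhn-Tucker (KKT) point. We give a short, self-contained proof based on a single inequality for the merit function.

We assume that the functions are smooth, that the exact constraints are convex and define a compact set, that the asymptotes are bounded and stay away from the iterates, and that the subproblems have solutions with uniformly bounded multipliers. The last bound follows from Lehmann's uniform linear independence condition. Her further hypotheses on the active sets and the dual steps are not needed.

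## 1. Introduction

This paper gives a simpler proof of the global convergence theorem for SCPF, see Lehmann [4, Theorem 5.5]. The theorem concerns the problem

$$
\begin{array}{lll}
\min\limits_x & f(x) & x\in\mathbb R^n\\
\text{s.t.} & c_j(x)\le 0, & j=1,\dots,m_c\\
& e_j(x)\le 0, & j=1,\dots,m_f
\end{array}\tag{1.1}
$$

in which $f$ and the $c_j$ need only be defined on

$$F:=\{x\in\mathbb R^n\mid e_j(x)\le0,\ j=1,\dots,m_f\}.$$

The $e_j$ are called feasibility constraints. Such problems occur in free material optimization.

The approximations used by SCPF come from the method of moving asymptotes of Svanberg [8], which builds on Fleury and Braibant [2]. Zillober [10, 11] obtained global convergence by adding a line search on the augmented Lagrangian, and Lehmann [4] extended his proof to feasibility constraints. Convergence results for related methods with other globalizations are given by Svanberg [9] and by Stingl, Kočvara and Leugering [7].

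The line search analysis goes back to the work of Schittkowski [6] on sequential quadratic programming, see also Gill, Murray, Saunders and Wright [3]. We keep Schittkowski's plan: establish descent, apply Armijo's rule [1], and pass to a subsequence. His penalty rule rests on an estimate of the same type as our Lemma 3.2. We also use the closed form of the augmented Lagrangian due to Rockafellar [5].

The simplification lies in the descent estimate, which Lehmann proves twice. For long steps, six groups of terms are bounded separately, with thresholds for the penalty parameters [4, Theorem 5.2]. For short steps, a square is completed [4, Theorem 5.3]. That argument requires the active sets of the subproblem and of the merit function to agree, and it uses a bound on the ratio of dual to primal steps. According to [4], both theorems follow Zillober's analysis.

Both estimates start from [4, (5.144)], where the products of multipliers with inactive constraints have been discarded. We keep these products. The square can then be completed at every iterate, by one calculation for all constraints and without index sets. No estimate of a Taylor remainder is needed beyond convexity. The resulting proof consists of two lemmas and one theorem, and it uses no result of [4].

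Section 2 states the algorithm, and Section 3 contains the proof. Section 4 discusses its scope. The Appendix, which is not part of the proof, shows that the linear independence condition must be uniform in the iteration index.

## 2. Feasible Sequential Convex Programming

We treat all constraints alike and write

$$g_0:=f,\qquad (g_1,\dots,g_m):=(c_1,\dots,c_{m_c},e_1,\dots,e_{m_f}).$$

Sums over $j$ run from $1$ to $m$, and $\|\cdot\|$ is the Euclidean norm. A pair $(x,v)$ is a KKT point of (1.1) if

$$\nabla f(x)+\sum_j v_j\nabla g_j(x)=0,\qquad g_j(x)\le0,\quad v_j\ge0,\quad v_jg_j(x)=0\quad(1\le j\le m).\tag{2.1}$$

**Assumption 1.** *The $e_j$ are convex and twice continuously differentiable on $\mathbb R^n$. The set $F$ is nonempty and compact. The functions $f$ and $c_j$ are continuously differentiable on $F$.*

Fix $\xi,\tau>0$, $\omega\in(0,1)$ and $L_{\min}<U_{\max}$. In iteration $k$ we abbreviate $x=x^{(k)}\in F$, and we omit the iteration index on other quantities where no confusion can arise. The asymptotes $L,U\in\mathbb R^n$ are called feasible if

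$$L_{\min}\le L_i\le x_i-\xi,\qquad x_i+\xi\le U_i\le U_{\max},\qquad i=1,\dots,n.\tag{2.2}$$

They determine the box

$$X^{(k)}:=\{z\in\mathbb R^n\mid x-\omega(x-L)\le z\le x+\omega(U-x)\}.$$

For $0\le j\le m_c$, let $a_{ji}:=U_i$ if $\partial_ig_j(x)\ge0$, and $a_{ji}:=L_i$ otherwise. Put $\tau_0:=\tau$ and $\tau_j:=0$ for $j\ge1$. The approximations are

$$g_j^{(k)}(z):=g_j(x)+\nabla g_j(x)^T(z-x)+\sum_{i=1}^n\big(|\partial_ig_j(x)|+\tau_j\big)\frac{(z_i-x_i)^2}{|a_{ji}-z_i|}.\tag{2.3}$$

These are the functions (4.5) and (4.21) of [4], rewritten by means of the identity

$$(a-x_i)^2\Big(\frac1{a-z_i}-\frac1{a-x_i}\Big)=(z_i-x_i)+\frac{(z_i-x_i)^2}{a-z_i}.$$

The feasibility constraints are kept exactly, i.e., $g_j^{(k)}:=g_j$ for $j>m_c$. With $f^{(k)}:=g_0^{(k)}$, the subproblem is

$$\min_{z\in X^{(k)}} f^{(k)}(z)\quad\text{s.t.}\quad g_j^{(k)}(z)\le0,\quad j=1,\dots,m.\tag{2.4}$$

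For its solution $z=z^{(k)}$ we set $s:=z-x$, $\delta^{(k)}:=\|s\|$ and

$$\lambda_{ji}:=\frac{|a_{ji}-x_i|+|a_{ji}-z_i|}{(a_{ji}-z_i)^2},\qquad \eta^{(k)}:=\min_{1\le i\le n}\big(|\partial_if(x)|+\tau\big)\lambda_{0i}.\tag{2.5}$$

The number $\eta^{(k)}$ is the curvature estimate of [4, (4.30), (4.31)]. For penalty parameters $\rho_j>0$, the merit function [4, (5.13)] is

$$\Phi_\rho(x,y):=f(x)+\sum_j\frac{\max\{0,\,y_j+\rho_jg_j(x)\}^2-y_j^2}{2\rho_j}.\tag{2.6}$$

Under Assumption 1 it is continuously differentiable on $F\times\mathbb R^m$.

**Algorithm 1. Feasible Sequential Convex Programming**

*Step 0:* Take $x^{(0)}\in F$, $y^{(0)}\ge0$, $\rho>0$, $r,\beta\in(0,1)$, $\kappa_1>1$ and $k:=0$.

*Step 1:* Choose asymptotes satisfying (2.2). Compute the solution $z^{(k)}$ of (2.4) and multipliers $v^{(k)}\in\mathbb R^m$. If $z^{(k)}=x^{(k)}$, stop.

*Step 2:* Put $w^{(k)}:=(x^{(k)},y^{(k)})$ and $d^{(k)}:=(z^{(k)},v^{(k)})-w^{(k)}$. Until

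$$\nabla\Phi_\rho(w^{(k)})^Td^{(k)}\le-\tfrac12\eta^{(k)}(\delta^{(k)})^2\tag{2.7}$$

holds, repeatedly multiply each $\rho_j$ by a factor of at least $\kappa_1$.

*Step 3:* Let $\sigma^{(k)}$ be the largest $\sigma\in\{1,\beta,\beta^2,\dots\}$ with

$$\Phi_\rho(w^{(k)}+\sigma d^{(k)})\le\Phi_\rho(w^{(k)})+r\sigma\nabla\Phi_\rho(w^{(k)})^Td^{(k)}.\tag{2.8}$$

*Step 4:* Put $(x^{(k+1)},y^{(k+1)}):=w^{(k)}+\sigma^{(k)}d^{(k)}$, increase $k$ by one and return to Step 1.

Every branch of the penalty update [4, Algorithm 13] multiplies $\rho_j$ by at least $\kappa_1$. Hence Algorithm 16 of [4], run with feasible asymptotes, is an instance of Algorithm 1.

## 3. Global Convergence

### 3.1 Notation and Analysis

As in [4], we suppose that Step 1 can be carried out.

**Assumption 2.** *In every iteration the asymptotes satisfy (2.2), and $(z^{(k)},v^{(k)})$ satisfies the KKT conditions of (2.4).*

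These conditions read

$$\nabla f^{(k)}(z)+\sum_jv_j\nabla g_j^{(k)}(z)+b=0,\qquad g_j^{(k)}(z)\le0,\quad v_j\ge0,\quad v_jg_j^{(k)}(z)=0,\tag{3.1}$$

where $b$ is an outer normal to $X^{(k)}$ at $z$, formed by the multipliers of the bounds. The box contains the ball of radius $\omega\xi$ about $x$. Therefore

$$b^Ts\ge0,\qquad\text{and}\qquad b=0\ \text{ if }\ \delta^{(k)}<\omega\xi.\tag{3.2}$$

Since $z^{(k)}\in F$ and $F$ is convex, all iterates $x^{(k)}$ and all trial points of the line search lie in $F$.

### 3.2 Preliminary Results

The first lemma contains all that is needed about the approximations.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. There are constants $C,\eta>0$ such that, in every iteration, $\eta^{(k)}\ge\eta$ and*

$$g_j(x)+\nabla g_j(x)^Ts\ \le\ g_j^{(k)}(z)\ \le\ g_j(x)+\nabla g_j^{(k)}(z)^Ts,\qquad 1\le j\le m,\tag{3.3}$$

$$\|\nabla g_j^{(k)}(z)-\nabla g_j(x)\|\le C\delta^{(k)},\qquad 0\le j\le m,\tag{3.4}$$

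$$\big(\nabla f^{(k)}(z)-\nabla f(x)\big)^Ts\ge\eta^{(k)}(\delta^{(k)})^2.\tag{3.5}$$

*Proof.* On $(L_i,U_i)$, the function $t\mapsto(t-x_i)^2/|a_{ji}-t|$ has second derivative $2(a_{ji}-x_i)^2/|a_{ji}-t|^3>0$. Thus every $g_j^{(k)}$ is convex on $X^{(k)}$. It has the same value and gradient as $g_j$ at $x$, so (3.3) consists of its tangent inequalities at $x$ and at $z$.

Differentiating (2.3) gives

$$\partial_ig_j^{(k)}(z)-\partial_ig_j(x)=\big(|\partial_ig_j(x)|+\tau_j\big)\lambda_{ji}s_i,\qquad 0\le j\le m_c,$$

which implies (3.5). Put $W:=U_{\max}-L_{\min}$. Both $|a_{ji}-x_i|$ and $|a_{ji}-z_i|$ lie in $[(1-\omega)\xi,\,W]$, so

$$\frac1W\le\lambda_{ji}\le\frac{2W}{(1-\omega)^2\xi^2}.$$

Hence $\eta^{(k)}\ge\eta:=\tau/W$. As the gradients are bounded on $F$, we also get (3.4) for $j\le m_c$. For $j>m_c$, (3.4) is the Lipschitz continuity of $\nabla g_j$ on the compact convex set $F$. □

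The second lemma is the descent estimate. It holds for any step length and any penalty parameters.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. In every iteration and for every $\rho>0$,*

$$\nabla\Phi_\rho(w^{(k)})^Td^{(k)}\le-\eta^{(k)}(\delta^{(k)})^2+\sum_j\frac{(v_j-y_j)^2}{\rho_j}.\tag{3.6}$$

*Proof.* By (3.3) and the feasibility of $z$, we have $\nabla g_j(x)^Ts\le-g_j(x)$ for $1\le j\le m$. For the objective, we use (3.5), then (3.1) and (3.2), and finally (3.3) with complementarity:

$$\nabla f(x)^Ts+\eta^{(k)}(\delta^{(k)})^2\le\nabla f^{(k)}(z)^Ts\le-\sum_jv_j\nabla g_j^{(k)}(z)^Ts\le\sum_jv_jg_j(x).$$

Put $p_j:=\max\{0,y_j+\rho_jg_j(x)\}$ and $h_j:=(p_j-y_j)/\rho_j$. Then

$$\nabla_x\Phi_\rho=\nabla f(x)+\sum_jp_j\nabla g_j(x),\qquad \partial\Phi_\rho/\partial y_j=h_j.$$

We have $g_j(x)\le h_j$, with equality if $p_j>0$. Since $v_j\ge0$, it follows that $(v_j-p_j)g_j(x)\le(v_j-p_j)h_j$. Consequently,

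$$
\begin{aligned}
\nabla\Phi_\rho(w^{(k)})^Td^{(k)}+\eta^{(k)}(\delta^{(k)})^2
&\le\sum_j\big[(v_j-p_j)g_j(x)+(v_j-y_j)h_j\big]\\
&\le\sum_j(2v_j-p_j-y_j)h_j\\
&=\sum_j\frac{(v_j-y_j)^2-(v_j-p_j)^2}{\rho_j}.\qquad\square
\end{aligned}
$$

### 3.3 Convergence Theorems

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Then Steps 2 and 3 of Algorithm 1 are finite, and if the algorithm stops, $(x^{(k)},v^{(k)})$ is a KKT point of (1.1).*

*If it does not stop and $\{v^{(k)}\}$ is bounded, then $\{(x^{(k)},v^{(k)})\}$ has an accumulation point that is a KKT point of (1.1). If, in addition, $\rho$ is raised only finitely often, then every accumulation point is a KKT point.*

*Proof.* By (3.6), the test (2.7) can fail only if

$$\eta\,(\delta^{(k)})^2\min_j\rho_j<2\,\|v^{(k)}-y^{(k)}\|^2.\tag{3.7}$$

Since $\delta^{(k)}>0$ in Step 2, that step is finite. Step 3 is finite because the derivative in (2.7) is negative. If the algorithm stops, then $z=x$ and $b=0$, so (3.1) is (2.1).

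Now suppose that it does not stop, and let $Y$ be a closed ball containing $y^{(0)}$ and all $v^{(k)}$. By Step 4, the compact convex set $K:=F\times Y$ contains all $w^{(k)}$ and $w^{(k)}+d^{(k)}$. We show that $\delta^{(k)}\to0$ along a subsequence.

*Case 1: $\rho$ is raised infinitely often.* Then $\min_j\rho_j\to\infty$. The right hand side of (3.7) is bounded, so $\delta^{(k)}\to0$ along the iterations in which $\rho$ is raised.

*Case 2: $\rho$ is eventually constant.* We consider only the iterations from then on. Fix $\varepsilon>0$ and put $\gamma:=\eta\varepsilon^2/2$. As $\nabla\Phi_\rho$ is uniformly continuous on $K$, there is $\bar\sigma\in(0,1]$, independent of $k$, such that

$$\big(\nabla\Phi_\rho(w^{(k)}+td^{(k)})-\nabla\Phi_\rho(w^{(k)})\big)^Td^{(k)}\le(1-r)\gamma,\qquad 0\le t\le\bar\sigma.$$

If $\delta^{(k)}\ge\varepsilon$, then $\nabla\Phi_\rho(w^{(k)})^Td^{(k)}\le-\gamma$ by (2.7). The mean value theorem then gives (2.8) for all $\sigma\in(0,\bar\sigma]$. Thus $\sigma^{(k)}\ge\beta\bar\sigma$, and $\Phi_\rho$ drops by at least $r\beta\bar\sigma\gamma$. Since $\Phi_\rho(w^{(k)})$ is decreasing and bounded below, this happens only finitely often. Hence $\delta^{(k)}\to0$ along the whole sequence.

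In either case, compactness gives a subsequence along which $\delta^{(k)}\to0$ and $(x^{(k)},v^{(k)})\to(x^\star,v^\star)\in K$. In Case 2, any convergent subsequence will do. Along it, (3.4) and (3.3) yield

$$\nabla g_j^{(k)}(z^{(k)})\to\nabla g_j(x^\star)\quad(0\le j\le m),\qquad g_j^{(k)}(z^{(k)})\to g_j(x^\star)\quad(1\le j\le m).$$

Moreover, $b=0$ eventually, by (3.2). The limit of (3.1) is therefore (2.1) at $(x^\star,v^\star)$. □

It remains to deduce Lehmann's theorem. Let the columns of $A^{(k)}$ be the gradients at $z^{(k)}$ of the active constraints of (2.4), including the bounds.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold, and suppose that Algorithm 1 does not stop. Let $\kappa>0$ be such that all eigenvalues of $(A^{(k)})^TA^{(k)}$ are at least $\kappa^2$ for all $k$.*

1. *The sequence $\{(x^{(k)},v^{(k)})\}$ has an accumulation point that is a KKT point of (1.1).*
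2. *If also $\|v^{(k)}-y^{(k)}\|/\delta^{(k)}$ is bounded, then every accumulation point is a KKT point.*

*Proof.* Let $\hat v$ collect the multipliers of the active constraints, including the bounds. All other multipliers vanish, so (3.1) gives $A^{(k)}\hat v=-\nabla f^{(k)}(z^{(k)})$. By (3.4),

$$\kappa\|v^{(k)}\|\le\kappa\|\hat v\|\le\|\nabla f^{(k)}(z^{(k)})\|\le\max_F\|\nabla f\|+C\operatorname{diam}F.$$

Thus Theorem 3.1 applies. Under the hypothesis of part 2, (3.7) bounds $\min_j\rho_j$ uniformly whenever $\rho$ is raised. So $\rho$ is raised only finitely often. □

Part 1 is [4, Theorem 5.5] without the three conditions that it inherits from [4, Theorem 5.3]. The third of these implies the hypothesis of part 2. Under the full hypotheses of [4], every accumulation point is therefore a KKT point.

The eigenvalue bound is written $(\kappa^{(k)})^2$ in [4, Theorem 5.1], but the proof there takes it to be bounded away from zero. We have stated this uniformity explicitly. The Appendix shows that the theorem is false without it.

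## 4. Conclusion and Outlook

The convergence of SCPF follows from the single estimate (3.6). Either the penalty parameters grow, and the failed descent tests force short steps, or they settle, and the line search forces short steps.

Equality constraints are omitted from the convergence theorem of [4], but the proof above covers them. Such a constraint is linearized in (2.4), its multiplier has no sign restriction, and the maximum in (2.6) is replaced by $y_j+\rho_jg_j(x)$. For these indices take $p_j:=y_j+\rho_jg_j(x)$, so that $h_j=g_j(x)$. Then (3.3) and the inequalities for $g_j$ in the proof of Lemma 3.2 hold with equality, and nothing else changes.

As in [4], the solvability of the subproblems and the convexity of each $e_j$ remain assumptions. We make no claim about relaxed inconsistent subproblems or about the active set strategy used in the implementation.

## Appendix. Uniformity of the Eigenvalue Bound

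We construct a run that satisfies all hypotheses of [4, Theorem 5.5], except that the eigenvalue bound is merely positive for each $k$. Its multipliers tend to infinity, so $\{(x^{(k)},v^{(k)})\}$ has no accumulation point.

**The iterates.** Take $n=m_c=m_f=1$, $e(x)=x^2-1$, $\omega=\xi=1/2$ and $U_{\max}=-L_{\min}=10$. Put

$$\varepsilon_k:=\frac1{(k+10)\ln(k+10)},\qquad x^{(k)}:=(-1)^k\varepsilon_k,\qquad z^{(k)}:=x^{(k+1)}.$$

Write $s_k:=z^{(k)}-x^{(k)}$ and $\delta_k:=|s_k|<\omega\xi$. Then $\sum\delta_k=\infty$ and $\sum\delta_k^2<\infty$. Choose any feasible asymptotes for these iterates, e.g., those of [4, Algorithm 11]. The multipliers of $e$ are zero, and those of $c$ are

$$y_c^{(0)}:=1,\qquad v_c^{(k)}:=y_c^{(k+1)}:=y_c^{(k)}+\delta_k\ \to\ \infty.$$

**The functions.** Prescribe $f'(x^{(k)}):=0$. By (2.5), this fixes a bounded sequence $\eta^{(k)}\ge\eta=\tau/20$. Let $a_k$ be the upper asymptote if $s_k<0$, and the lower one otherwise. The ratios $\theta_k:=(a_k-x^{(k)})/(a_k-z^{(k)})$ lie between two positive constants. With a constant $B>0$ to be chosen, prescribe

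$$f(x^{(k)}):=B\sum_{l\ge k}\delta_l^2,\qquad c'(x^{(k)}):=-\frac{\eta^{(k)}s_k}{v_c^{(k)}\theta_k^2},\qquad c(x^{(k)}):=-\theta_kc'(x^{(k)})s_k>0.$$

The neighboring nodes $x^{(k)}$ and $x^{(k+2)}$ are at least $2\varepsilon_k/(k+12)$ apart, and the values prescribed there differ by $O(\varepsilon_k^2)$. Hence the difference quotients tend to zero, as do the prescribed values and slopes. Piecewise cubic Hermite interpolation, continued affinely beyond the outermost nodes, therefore gives $f,c\in C^1[-1,1]$ with value and derivative zero at the origin.

**The run.** By (2.3),

$$c^{(k)}(z^{(k)})=0,\qquad (c^{(k)})'(z^{(k)})=\theta_k^2c'(x^{(k)})\ne0,\qquad (f^{(k)})'(z^{(k)})=\eta^{(k)}s_k.$$

So $(z^{(k)},v^{(k)})$ is the KKT pair of the subproblem, and its only active gradient is nonzero.

Start with $\rho_j=2/\eta$. Then (3.7) never holds, so $\rho$ stays constant. With constants independent of $B$,

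$$\Phi_\rho(w^{(k)})=f(x^{(k)})+O(\delta_k^2),\qquad \nabla\Phi_\rho(w^{(k)})^Td^{(k)}=O(\delta_k^2).$$

Since $f(x^{(k+1)})-f(x^{(k)})=-B\delta_k^2$ and $\delta_{k+1}\le\delta_k$, a sufficiently large $B$ makes (2.8) hold with $\sigma=1$ for all $k$. The algorithm thus generates the prescribed sequence.

Finally, $c$ is active and $e$ is inactive in every iteration, both in the subproblem and in the merit function. Also $\|v^{(k)}-y^{(k)}\|=\delta_k$. These are the three conditions of [4, Theorem 5.3].
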